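# A Kernel Two-Sample Test with Logarithmically Many Permutations, and the Limits of Computing Small p-Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Monte Carlo permutation test at level $\alpha$ needs about $1/\alpha$ permutations, or several million at the $5\sigma$ level of particle physics. Fast approximations of the maximum mean discrepancy (MMD) leave this factor untouched. We show that $O(\log(1/\alpha))$ weighted permutations suffice. Our test is valid for every sample size, applies to the MMD and to its Nyström approximation, and reproduces the p-value of the exhaustive permutation test to any prescribed relative accuracy. No spectral decay is assumed, and the effective rank may grow with the sample size. For a bounded kernel with non-degenerate covariance, the guarantee covers levels down to $\exp(-cm^{1/3})$, where $m$ is the smaller sample size, and down to $\exp(-cm^{1/2})$ for samples of equal size. Both exponents are optimal over datasets of slowly growing effective rank: beyond them, approximating the p-value is NP-hard.

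## 1 Introduction

Given independent samples
$$X_1,\dots,X_{n_X}\overset{iid}{\sim}P\qquad\text{and}\qquad Y_1,\dots,Y_{n_Y}\overset{iid}{\sim}Q,$$
we wish to test $\mathcal H_0:P=Q$ at a prescribed level $\alpha$. Kernel tests do so by comparing the empirical MMD (Gretton et al., 2012) with the values it takes when the $n=n_X+n_Y$ observations are relabelled.

The cost of such a test is the cost of one statistic times the number of permutations. Chatalic, Letizia, Schreuder and Rosasco (2025) reduce the first factor to $O(n\ell)$ with $\ell$ Nyström landmarks, and keep the minimax separation rate. Their power theorem requires at least $1/\alpha-1$ permutations. In their motivating application, the search for new physics, a discovery means $\alpha\approx3\cdot10^{-7}$. The separation they obtain is logarithmic in $1/\alpha$, but the running time is linear in it.

This cannot be avoided by ranking the statistic among $B$ uniform permutations, because such a test has power at most $\alpha(B+1)$. Asymptotic thresholds give up finite-sample validity. Thresholds from concentration inequalities keep the separation rate but lose power.

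We start from a design choice of Chatalic et al. Their landmarks are drawn from the pooled data without looking at the labels, so they do not affect the level. The covariance of the resulting features is label-blind as well, and we use it to decide which permutations to draw. We prove the following.

1. **Validity.** The resulting p-value is valid for every sample size, feature map and number of permutations (Lemma 1).
2. **Logarithmic cost.** With $O(\varepsilon^{-2}\log(1/\alpha))$ permutations, it approximates any exhaustive permutation p-value above $\alpha$ to relative error $\varepsilon$ (Theorem 2). The test therefore inherits the power of the exhaustive test (Corollary 3).
3. **Optimality of the range.** The admissible range of $\alpha$ cannot be substantially extended by any polynomial-time algorithm, under standard complexity assumptions (Theorem 7). The boundary is different for balanced and unbalanced samples.

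**Organization of the paper.** Section 2 fixes the setting and Section 3 discusses earlier work. Section 4 describes the test, Section 5 gives its guarantees, and Section 6 states the hardness result. All proofs are in the appendices.

| Symbol | Meaning |
|---|---|
| $m=n_X\le n_Y$ | Smaller sample size |
| $q=m/n$, $s^2=q(1-q)$ | Proportion and variance of the labels |
| $\varphi$, $\ell$ | Feature map and its dimension |
| $T(S)$, $p(t)$ | Normalized statistic and its permutation tail |
| $r$, $D$ | Effective sample size and effective rank |
| $B$ | Number of permutations |

*Table 1: Main notation.*

## 2 Background on permutation testing

### 2.1 Label-blind features

List the pooled observations in uniformly random order as $W_1,\dots,W_n$, and let $S_0$ be the set of positions of the $X$ sample. An object is *label-blind* if it depends only on $(W_i)_{i\le n}$ and on independent randomness. Under $\mathcal H_0$, conditionally on all such objects, $S_0$ follows the uniform law $U$ on subsets of $\{1,\dots,n\}$ of size $m$. A permutation matters only through the subset it assigns to the first sample, so we identify the two.

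For a label-blind feature map $\varphi$ with values in $\mathbb R^\ell$, the test statistic is
$$\hat\Psi(S)=\Big\|\frac1m\sum_{i\in S}\varphi(W_i)-\frac1{n-m}\sum_{i\notin S}\varphi(W_i)\Big\|.$$
For a kernel $\kappa$ and landmarks $z_1,\dots,z_\ell$ with kernel matrix $K_Z$, the Nyström features are $\varphi(x)=(K_Z^\dagger)^{1/2}(\kappa(z_k,x))_{k\le\ell}$. They satisfy $\|\varphi(x)\|^2\le\|\kappa\|_\infty$. Taking every observation as a landmark gives the exact empirical MMD. Random Fourier features are also covered.

### 2.2 The exhaustive test

Let $\bar\varphi$ and $\hat C$ be the mean and the covariance matrix (normalized by $1/n$) of the pooled features. Let $\hat\lambda$ be the largest eigenvalue of $\hat C$. We assume $\hat\lambda>0$, since otherwise the statistic vanishes identically. Set
$$v_i=\frac{\varphi(W_i)-\bar\varphi}{(ns^2\hat\lambda)^{1/2}},\qquad \Sigma=s^2\sum_{i=1}^n v_iv_i^\top=\hat C/\hat\lambda .$$
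Then $\sum_iv_i=0$, and $\Sigma$ has eigenvalues $1=\lambda_1\ge\dots\ge\lambda_\ell\ge0$. Define
$$V(S)=\sum_{i\in S}v_i,\qquad T(S)=\|V(S)\|^2,\qquad p(t)=U(T\ge t).$$
For $|S|=m$ we have $T(S)=ns^2\hat\Psi(S)^2/\hat\lambda$. The p-value obtained by enumerating all permutations is therefore
$$p_0=p(T(S_0)).$$

Our bounds involve two label-blind quantities, the *effective sample size* and the *effective rank*:
$$r=\frac1{\max_i\|v_i\|^2},\qquad D=\operatorname{tr}\Sigma .$$
If $\|\varphi\|^2\le\|\kappa\|_\infty$ and $\hat\lambda\ge\lambda\|\kappa\|_\infty$, then
$$r\ge m\lambda/8,\qquad D\le1/\lambda. \tag{1}$$

## 3 Related work

**Efficient kernel tests.** The statistic can be accelerated by Nyström projection (Chatalic et al., 2025), random features (Choi and Kim, 2024), coresets (Domingo-Enrich et al., 2023; Carrell et al., 2025) or fast summation (Choi et al., 2026). Domingo-Enrich et al. (2025) make each permutation cheap by permuting bins, and their guarantees also need $B\ge1/\alpha-1$. Sequential stopping (Besag and Clifford, 1991) saves time when the p-value is large, but not when it is small.

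**Small permutation p-values.** Available methods include saddlepoint approximation (Robinson, 1982), spectral approximation (Gretton et al., 2009), geometric approximation (He et al., 2019) and tail fitting (Peschel et al., 2026). Monte Carlo alternatives include importance sampling (Mehta et al., 1988; Shi et al., 2016) and multilevel splitting (Golikov et al., 2026). For a scalar linear statistic the task is a knapsack counting problem, which has polynomial-time approximation schemes (Dyer, 2003). We know of no earlier relative-error guarantee for the MMD with a number of permutations polylogarithmic in $1/\alpha$.

**Valid importance sampling.** Harrison (2012) showed that an importance sampling p-value becomes valid once the weight of the observed data is included; see also Ramdas et al. (2023). Our proof of validity is his argument with a truncation added. What we contribute is a proposal distribution and a proof that it is efficient.

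**Techniques.** We linearize the quadratic tilt by the Hubbard–Stratonovich transformation (Hubbard, 1959), which Koehler et al. (2022) used to sample Ising models. Mixtures of tilts are standard in rare-event simulation (Chan and Lai, 2007). Our tail comparison is a multiplicative form of Lindeberg's replacement method (see Chatterjee, 2006). It is related to Cramér-type theorems for quadratic forms (Fang et al., 2023). The hardness proof uses Nesterov's (2003) cubic form of the Motzkin–Straus theorem. Replacing a variable by a large block of spins is familiar from hardness results for Ising models (Galanis et al., 2024).

## 4 A tilted permutation test

Fix $\alpha,\beta,\varepsilon\in(0,1/2]$, which are the level, a failure probability and a relative accuracy. Put
$$J=\lceil\log(1/\alpha)\rceil,\qquad L=\log\frac{100\,n}{\alpha\beta\varepsilon}.$$

### 4.1 Drawing the permutations

The Gaussian counterpart of $T$ is $T_G=\sum_k\lambda_kz_k^2$, with $z_k$ independent standard normal variables. For $0\le\theta<1$ define
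$$\Lambda(\theta)=\log\mathbb Ee^{\theta T_G/2}=-\tfrac12\sum_k\log(1-\theta\lambda_k),\qquad H(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta).$$
The function $H$ is the relative entropy of the tilted Gaussian law, and it increases from $0$ to $\infty$. Set $\theta_0=0$ and choose $\theta_1,\dots,\theta_J$ with $j\le H(\theta_j)<j+1$.

One draw $(j,g,S)$ from the proposal $\nu$ is generated as follows:
$$j\sim\mathrm{Unif}\{0,\dots,J\},\qquad g\sim\mathcal N\big(0,\theta_j(I-\theta_j\Sigma)^{-1}\big),\qquad \mathbb P(S\mid g)=\frac{U(S)\,e^{\langle g,V(S)\rangle}}{M(g)}, \tag{2}$$
where $M(g)=\mathbb E_Ue^{\langle g,V(S)\rangle}$. In words, we pick a random function in feature space and favour labellings that agree with it.

### 4.2 Weights and p-value

Define
$$\Gamma(t)=\frac1{J+1}\sum_{j=0}^Je^{\theta_jt/2-\Lambda(\theta_j)},\qquad R(g)=M(g)e^{-g^\top\Sigma g/2},\qquad w(g,S)=\frac{R(g)}{\Gamma(T(S))}.$$
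The observed labelling needs a weight too. Given $S$, we draw its auxiliary variables from
$$\mathbb P(j\mid S)\propto e^{\theta_jT(S)/2-\Lambda(\theta_j)},\qquad g\sim\mathcal N(\theta_jV(S),\theta_jI). \tag{3}$$
In both (2) and (3), $g=0$ when $j=0$.

Finally, we set aside a negligible family of labellings. For $y>0$ let $\rho_y=\sqrt{2y}+4y/\sqrt r$. Call a vector $V$ *$y$-regular* if
$$\|V\|\le2\sqrt D+\rho_y,\qquad\|\Sigma^{1/2}V\|\le2\|\Sigma\|_F+\rho_y,\qquad\sqrt r\max_i|\langle v_i,V\rangle|\le2+\rho_y,$$
where $\|\cdot\|_F$ is the Frobenius norm. Call $S$ *regular* if $V(S)$ is $3L$-regular.

> **Algorithm 1: Tilted permutation test**
>
> **Input:** features $\varphi(W_i)$, observed labelling $S_0$, parameters $\alpha,\beta,\varepsilon$, and $B\ge1$.
>
> 1. Compute the $v_i$, the spectral decomposition of $\Sigma$, and $\theta_0,\dots,\theta_J$.
> 2. Draw $(j_0,g_0)$ from (3) with $S=S_0$.
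> 3. Draw $(j_b,g_b,S_b)$ independently from (2), for $b=1,\dots,B$.
> 4. Compute
> $$\hat p=e^{-L}+\frac1{B+1}\sum_{b=0}^Bw(g_b,S_b)\,\mathbf 1\{S_b\text{ regular},\ T(S_b)\ge T(S_0)\}.$$
> 5. Reject $\mathcal H_0$ if $\hat p\le\alpha$.

**Computational cost.** We count operations on real numbers. Given the features, step 1 costs $O(n\ell^2+\ell^3)$, plus $O(J\ell\log(2J\ell))$ to find the $\theta_j$ by bisection.

The last law in (2) is a conditional Bernoulli distribution (Chen et al., 1994). The number $\binom nmM(g)$ is the coefficient of $x^m$ in $\prod_i(1+xe^{\langle g,v_i\rangle})$. Multiplying these factors along a binary tree by FFT takes $O(n\log^2n)$ operations. An exact sample is then obtained by splitting the count $m$ down the tree (Tarlow et al., 2012). Each permutation thus costs $O(n\ell+n\log^2n+J)$, compared with $O(n\ell)$ for a uniform one.

## 5 Statistical guarantees

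### 5.1 Level, accuracy and power

**Level guarantee.** Validity needs no assumption on the data.

**Lemma 1.** *Under $\mathcal H_0$, for any label-blind choice of $\varphi$ and $B$, we have $\mathbb P(\hat p\le a)\le a$ for all $a\in[0,1]$. In particular, Algorithm 1 has level $\alpha$.*

**Accuracy guarantee.** Define
$$\vartheta=\min\Big(1,\frac{\sqrt L}{\|\Sigma\|_F}\Big),\qquad\Delta_0=\frac{L^2+\vartheta^2D}{r},\qquad\Delta=\Delta_0+(1-2q)\sqrt{L\Delta_0}.$$

**Theorem 2 (Main result).** *There are universal constants $c_0,C>0$ with the following property. Fix any features with $\Delta_0\le c_0L$ and any labelling $S_0$. If*
$$B\ge C\,e^{C\Delta}\,\frac{\log(1/\beta)}{\varepsilon^2}\,\log\frac1\alpha,$$
*then, with probability at least $1-\beta$ over the draws of Algorithm 1,*
$$|\hat p-p_0|\le\varepsilon\max(p_0,\alpha).$$

The factor $e^{C\Delta}$ is bounded in the following two regimes:
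$$r\gtrsim L^3+L\vartheta^2D\quad\text{(any sample sizes)},\qquad\qquad r\gtrsim L^2+\vartheta^2D\quad(n_X=n_Y).$$
In these regimes $B$ does not depend on $n$, on $\ell$ or on the spectrum. For a flat spectrum, meaning $\|\Sigma\|_F^2\asymp D$, we have $\vartheta^2D\lesssim L$, and the rank also drops out of the conditions.

Outside these regimes the bound degrades gradually. For instance, if $r\asymp n$ and $\beta,\varepsilon$ are fixed, then $B=\alpha^{-o(1)}$ suffices whenever $\alpha\to0$ with $\log(1/\alpha)=o(n)$.

**Power guarantee.**

**Corollary 3.** *Suppose $\|\varphi\|^2\le\|\kappa\|_\infty$ and let $\lambda\in(0,1]$. Assume either that $m\ge C(L^3/\lambda+L/\lambda^2)$, or that $n_X=n_Y$ and $m\ge C(L^2/\lambda+1/\lambda^2)$. If $B\ge C\varepsilon^{-2}\log(1/\beta)\log(1/\alpha)$, then for all $P,Q$,*
$$\mathbb P(\text{Algorithm 1 rejects})\ \ge\ \mathbb P\big(p_0\le(1-\varepsilon)\alpha\big)-\beta-\mathbb P\big(\hat\lambda<\lambda\|\kappa\|_\infty\big).$$

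The first term on the right is the power of the exhaustive test at level $(1-\varepsilon)\alpha$. The last term is small as soon as the features retain one direction of non-negligible variance. Power guarantees for the exhaustive test thus transfer to Algorithm 1. This includes the minimax separation of Chatalic et al. (2025, Section 5), whose proof bounds the exact permutation quantile.

**Remark (the logarithm is needed for importance sampling).** Suppose $t_0<\dots<t_k$ satisfy $0<p(t_{j+1})\le p(t_j)/2$. Any label-blind proposal gives mass at most $1/k$ to one of the events $\{t_j\le T<t_{j+1}\}$. By Cauchy–Schwarz, its one-draw importance sampling estimator of $p(t_j)$ has second moment at least $k\,p(t_j)^2/4$. In the absence of heavy ties, covering all p-values in $[\alpha,1]$ therefore forces a relative variance of order $\log(1/\alpha)$.

### 5.2 Main ingredients for the accuracy guarantee

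We show that, outside a negligible event, the weights on $\{T\ge t\}$ are at most about $J\max(p(t),\alpha)$. This takes three lemmas. Write $p_G(t)=\mathbb P(T_G\ge t)$.

A single Chernoff bound overestimates $p_G$ by an unbounded factor. The first lemma shows that summing over tilts equally spaced in entropy recovers this factor.

**Lemma 4 (The mixture tracks the Gaussian tail).** *For every $t\in\mathbb R$,*
$$1/\Gamma(t)\le C(J+1)\max(p_G(t),\alpha).$$

The second is a dimension-free lower bound on the permutation tail.

**Lemma 5 (Tail comparison).** *If $\Delta_0\le c_0L$, then for every $t\in\mathbb R$,*
$$p_G(t)\le e^{C(1+\Delta)}\big(p(t)+e^{-L}\big).$$

The third bounds the numerator of the weight.

**Lemma 6 (Bound on the correction factor).** *Suppose $\Delta_0\le c_0L$, $S$ is regular and $0\le\theta\le\theta_J$. If $g\sim\mathcal N(\theta V(S),\theta I)$, then $R(g)\le e^{C(1+\Delta)}$ with probability at least $1-e^{-L}$.*

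## 6 Computational limits

For moderate effective rank, Theorem 2 needs only logarithmically many permutations until $\log(1/\alpha)$ reaches $r^{1/3}$, or $r^{1/2}$ for balanced samples. No efficient algorithm can go much further.

**Theorem 7 (Hardness).** *Fix a rational $q\in(0,1/2]$. Let $a=1/2$ if $q=1/2$, and $a=1/3$ otherwise. The input consists of $n$ rational points in a Euclidean unit ball, a labelling with $n_X=qn$, and a level $\alpha$. The task is to distinguish*
$$p_0\ge n\alpha\qquad\text{from}\qquad p_0\le\alpha/n$$
*for the MMD with the linear kernel.*

1. *For every $\eta\in(0,1)$, this is NP-hard even when $D\le n^\eta$, $r\ge n^{1-\eta}$ and $\log(1/\alpha)\le r^{a+\eta}$.*
2. *There is a constant $C$ such that a randomized polynomial-time algorithm for the inputs with $D\le\log^Cn$, $r\ge n/\log^Cn$ and $\log(1/\alpha)\le r^a\log^Cn$ would solve 3-SAT on $h$ variables in randomized time $2^{O(\sqrt h)}$.*

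The conclusion of part 2 would contradict the randomized exponential time hypothesis (Impagliazzo and Paturi, 2001). Under that hypothesis, Theorems 2 and 7 locate the limit of polynomial-time computation at
$$\log(1/\alpha)\approx r^{1/2}\ \text{ for equal sample sizes},\qquad\log(1/\alpha)\approx r^{1/3}\ \text{ for any other fixed ratio},$$
up to polylogarithmic factors. The hardness extends to the Nyström statistic, which equals the MMD when the landmarks span the data.

These exponents mark the edge of Cramér's zone of normal approximation. Past that edge, the p-value depends on the optimum over a sphere of the first non-Gaussian term of the rate function. This term is cubic in general and quartic for balanced samples, and both optimization problems are NP-hard.

## 7 Conclusion

The factor $1/\alpha$ in the cost of a kernel permutation test can be replaced by $\log(1/\alpha)$, while keeping finite-sample validity and essentially all the power of exhaustive enumeration. The range of levels in which we achieve this is optimal up to polylogarithmic factors in $\log(1/\alpha)$.

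We have not optimized the constants or studied the method numerically. The hard instances are worst-case datasets of slowly growing rank, so they do not exclude a wider range for a fixed pair of distributions.

## Appendix A. Notation and concentration inequalities

Throughout, $\delta=e^{-L}=\alpha\beta\varepsilon/(100n)$. The letters $c,C$ denote positive universal constants that may change from line to line, and $c_0$ is chosen last. We use
$$m/2\le ns^2\le m,\qquad1\le D\le m/r,\qquad s^2\sum_i\|v_i\|^4\le D/r.$$
The hypothesis $\Delta_0\le c_0L$ implies $L\le c_0r\le c_0m$.

We rely on three known inequalities. Each displayed or stated bound holds with probability at least $1-e^{-y}$.

- **Gaussian concentration.** If $F$ is $\sigma$-Lipschitz and $z$ is standard normal, then $F(z)\le\mathbb EF(z)+\sigma\sqrt{2y}$.
- **Laurent and Massart (2000, Lemma 1).** For $b_k\ge0$, the sum $\sum_kb_k(z_k^2-1)$ is at most $2\|b\|_2\sqrt y+2\|b\|_\infty y$. With the same probability it is at least $-2\|b\|_2\sqrt y$.
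- **Klein and Rio (2005, Theorem 1.1).** Let $Z$ be the norm of a sum of independent centred vectors, each of norm at most $b$. If the covariance of the sum has operator norm at most $\sigma^2$, then
$$Z\le\mathbb EZ+\sqrt{2y(\sigma^2+2b\,\mathbb EZ)}+3by\le2\,\mathbb EZ+\sigma\sqrt{2y}+4by.$$

**Lemma 8.** *Let $\mathcal I\subseteq\{1,\dots,n\}$. Let $(\xi_i)_{i\in\mathcal I}$ be independent, and either all centred Bernoulli$(q)$ or all $\mathcal N(0,s^2)$. Then $V=\sum_{i\in\mathcal I}\xi_iv_i$ is $y$-regular with probability at least $1-(n+2)e^{-y}$.*

*Proof.* The covariance of $V$ is dominated by $\Sigma\preceq I$. Let $A$ be a matrix with operator norm at most $1$. The Klein–Rio inequality, or Gaussian concentration, gives $\|AV\|\le2(\operatorname{tr}A\Sigma A^\top)^{1/2}+\rho_y$ with probability at least $1-e^{-y}$. Apply this with $A=I$, $A=\Sigma^{1/2}$ and $A=\sqrt r\,v_i^\top$ for each $i$. ∎

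Suppose $S$ includes each index independently with probability $q$. Since $\sum_iv_i=0$, we have $V(S)=\sum_i\xi_iv_i$ with $\xi_i=\mathbf 1\{i\in S\}-q$. The law $U$ is obtained by conditioning on $|S|=m$. This is the most likely size, so it has probability at least $1/(n+1)$. Hence, with no assumption on the data,
$$U(S\text{ is not regular})\le(n+1)(n+2)e^{-3L}\le\delta. \tag{4}$$

If $\Delta_0\le c_0L$ and $V/2$ is $22L$-regular, the definition of regularity gives
$$\max_i|\langle v_i,V\rangle|\le C\sqrt{L/r},\qquad\vartheta^2s^2\sum_i\langle v_i,V\rangle^2\le CL,\qquad\|V\|^2\le C(D+L). \tag{5}$$
In particular, (5) holds whenever $V$ is $y$-regular for some $y\le22L$.

## Appendix B. Proof for the level (Lemma 1)

Let $\nu_0$ be the law of $(j,g,S)$ when $S\sim U$ and $(j,g)$ follows (3). For $j\ge1$, the density of $\nu$ is
$$\frac{U(S)}{J+1}\,(2\pi\theta_j)^{-\ell/2}e^{-\Lambda(\theta_j)}\exp\Big(-\frac{\|g\|^2}{2\theta_j}+\frac{g^\top\Sigma g}2\Big)\frac{e^{\langle g,V(S)\rangle}}{M(g)}.$$
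Completing the square turns this into
$$\frac{U(S)}{R(g)}\cdot\frac{e^{\theta_jT(S)/2-\Lambda(\theta_j)}}{J+1}\cdot(2\pi\theta_j)^{-\ell/2}\exp\Big(-\frac{\|g-\theta_jV(S)\|^2}{2\theta_j}\Big).$$
For $j=0$ we have $g=0$ and $R(0)=1$. In both cases,
$$d\nu_0/d\nu=w. \tag{6}$$

Condition on all label-blind objects. Under $\mathcal H_0$, the triple with index $0$ has law $\nu_0$, and the other triples are independent with law $\nu$. Write $T_b=T(S_b)$ and $w_b=w(g_b,S_b)\mathbf 1\{S_b\text{ regular}\}$, and set
$$\pi_b=\frac1{B+1}\sum_{b'=0}^Bw_{b'}\mathbf 1\{T_{b'}\ge T_b\},$$
so that $\hat p=\delta+\pi_0$.

The claim is trivial for $a<\delta$. Otherwise (4), (6) and exchangeability under $\nu^{\otimes(B+1)}$ give
$$\mathbb P(\hat p\le a)\le\delta+\mathbb E_{\nu^{\otimes(B+1)}}\big[w_0\mathbf 1\{\pi_0\le a-\delta\}\big]=\delta+\mathbb E_{\nu^{\otimes(B+1)}}\Big[\frac1{B+1}\sum_bw_b\mathbf 1\{\pi_b\le a-\delta\}\Big].$$
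If some index satisfies $\pi_b\le a-\delta$, let $b^*$ be such an index with the smallest $T_b$. The last average is then at most $\pi_{b^*}\le a-\delta$. If there is no such index, it is zero. ∎

## Appendix C. The Gaussian tail

Put
$$G_k(\theta)=\frac{\theta\lambda_k}{1-\theta\lambda_k},\qquad u(\theta)^2=\sum_kG_k(\theta)^2,\qquad t(\theta)=2\Lambda'(\theta).$$
Then $t(0)=D$, the function $\Lambda''=u^2/(2\theta^2)$ is increasing, and $H'=u^2/(2\theta)$. Since $H'(\theta)\ge\theta\|\Sigma\|_F^2/2$ and $H(\theta_J)<J+1\le L$, we have
$$\theta_J\le\min(1,2\vartheta). \tag{7}$$

### C.1 Proof of Lemma 4

**Step 1: Mass near the mean.** Let $Z=\sum_kb_k(z_k^2-1)$ with $b_k\ge0$ and $\sum_kb_k^2=1$. We claim that there is a universal $x_0\in(0,1]$ such that
$$\mathbb P(0\le Z\le x)\ge cx\qquad\text{for }0<x\le x_0. \tag{8}$$
We have $\mathbb EZ=0$, $\mathbb EZ^2=2$ and $\mathbb EZ^4\le60$. Hölder's inequality therefore gives $\mathbb EZ_+\ge2x_0$ for a universal $x_0\in(0,1]$.

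Let $K=2\sum_kb_k^2z_k^2$, which satisfies $\mathbb EK^2\le12$. Let $\chi(y)=\min(y_+,x)$ and $\mathcal A=\{0\le Z\le x\}$. Gaussian integration by parts reads $\mathbb E[ZF]=\mathbb E\sum_kb_kz_k\partial_kF$. Taking $F=\chi(Z)$ gives
$$\mathbb E[K\mathbf 1_{\mathcal A}]=\mathbb E[Z\chi(Z)]\ge x(\mathbb EZ_+-x)\ge x_0x.$$
Taking $F=K\chi(Z)$ and dropping the nonnegative term $4\,\mathbb E[\chi(Z)\sum_kb_k^3z_k^2]$ gives
$$\mathbb E[K^2\mathbf 1_{\mathcal A}]\le\mathbb E[ZK\chi(Z)]\le5x.$$
By Cauchy–Schwarz, $\mathbb P(\mathcal A)\ge(x_0x)^2/(5x)$, which is (8).

**Step 2: Extreme values of $t$.** If $t\le D$, then $p_G(t)\ge c$ by (8), and the term $j=0$ gives $\Gamma(t)\ge1/(J+1)$. If $t\ge t(\theta_J)$, the term $j=J$ gives $(J+1)\Gamma(t)\ge e^{H(\theta_J)}\ge1/\alpha$. The lemma holds in both cases.

From now on $t=t(\theta)$ with $0<\theta<\theta_J$, and $u=u(\theta)$.

**Step 3: Lower bound on the tail.** Under the law tilted by $e^{\theta T_G/2}$, the variable $\theta(T_G-t)$ is distributed as $uZ$ with $b_k=G_k(\theta)/u$. Applying (8) with $x=x_0/(1+u)$ gives
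$$p_G(t)=e^{-H(\theta)}\,\mathbb E\big[e^{-uZ/2}\mathbf 1\{Z\ge0\}\big]\ge\frac{c\,e^{-H(\theta)}}{1+u}. \tag{9}$$

**Step 4: Lower bound on the mixture.** Let $\theta_-=\theta\big(1-\frac1{2(1+u)}\big)$. For $\theta'\in[\theta_-,\theta]$, Taylor's formula gives
$$\theta't/2-\Lambda(\theta')\ge H(\theta)-\tfrac12\Lambda''(\theta)(\theta-\theta')^2\ge H(\theta)-1.$$
On the same interval,
$$G_k(\theta')=\frac{(\theta'/\theta)\,G_k(\theta)}{1+(1-\theta'/\theta)\,G_k(\theta)}\ge\frac{G_k(\theta)}3.$$
Integrating $H'$ yields $H(\theta)-H(\theta_-)\ge u^2/(36(1+u))$. So $[\theta_-,\theta]$ contains at least $u^2/(36(1+u))-2$ of the $\theta_j$.

In addition, the largest $\theta_j\le\theta$ satisfies $\theta_jt/2-\Lambda(\theta_j)\ge H(\theta_j)\ge H(\theta)-2$. Using the count for large $u$ and this single term for bounded $u$, we get
$$(J+1)\Gamma(t)\ge c(1+u)e^{H(\theta)}.$$
Multiplying by (9) gives $(J+1)\Gamma(t)p_G(t)\ge c$. ∎

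### C.2 Regularity of the tail

**Lemma 9.** *There is a universal $C_0\ge1$ such that $p_G(y)+\delta\le C_0\big(p_G(y+1/\vartheta)+\delta\big)$ for all $y\in\mathbb R$.*

*Proof.* Let $\sigma=\|\Sigma\|_F$. If $\sigma^2\le64L$, then $1/\vartheta\le8$. We have $\mathbb P(z_1^2\ge x+8)\ge c\,\mathbb P(z_1^2\ge x)$ for all real $x$. Since $\lambda_1=1$, it suffices to condition on the other coordinates.

Suppose now that $\sigma^2>64L$, so that $1/\vartheta=\sigma/\sqrt L$. By the Laurent–Massart bounds, the set
$$\mathcal A=\Big\{z:\ y\le T_G\le D+2\sigma\sqrt{2L}+4L,\quad\sum_k\lambda_k^2z_k^2\ge\sigma^2/2\Big\}$$
has probability at least $p_G(y)-\delta$. Let $\omega=2/(\sigma\sqrt L)$. The map $z_k\mapsto z_k\sqrt{1+\omega\lambda_k}$ sends $\mathcal A$ into $\{T_G\ge y+1/\vartheta\}$. The image has Gaussian measure
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\,e^{-\omega T_G/2}\prod_k\sqrt{1+\omega\lambda_k}\Big]\ge\mathbb E\big[\mathbf 1_{\mathcal A}\,e^{-\omega(T_G-D)/2-\omega^2\sigma^2/4}\big]\ge e^{-5}\,\mathbb P(\mathcal A).$$
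Thus $p_G(y)\le e^5p_G(y+1/\vartheta)+\delta$. ∎

## Appendix D. Proof of the tail comparison (Lemma 5)

Let $\eta=\vartheta\log(eC_0)$ and $f_t(y)=(1+e^{-\eta(y-t)})^{-1}$. This smoothed indicator satisfies
$$|f_t^{(k)}|\le C\eta^kf_t\quad(k\le4),\qquad f_t(y+x)\le e^{\eta|x|}f_t(y). \tag{10}$$
Because the derivatives are bounded by the function itself, the errors below are relative errors.

Let $\Phi_U(t)$ be the expectation of $f_t(T(S))$ under $U$. Let $\Phi_{\rm ind}(t)$ be its expectation when $S$ includes each index independently with probability $q$. Let $\Phi_G(t)=\mathbb Ef_t(T_G)$. We write $\Phi\simeq\Phi'$ if
$$\Big|\log\frac{\Phi+\delta}{\Phi'+\delta}\Big|\le C(1+\Delta).$$
In Steps 1 and 2 we fix $t$ and write $f=f_t$.

**Step 1: $\Phi_U\simeq\Phi_{\rm ind}$.** Let $\Phi_k$ be the average of $f(T(S))$ over subsets of size $k$. Then $\Phi_U=\Phi_m$ and $\Phi_{\rm ind}=\mathbb E\Phi_N$, where $N\sim\mathrm{Bin}(n,q)$.

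Let $\mathcal K=\{k:|k-m|\le3\sqrt{mL}\}$, which lies in $[m/2,3m/2]$ for small $c_0$. Chernoff's inequality gives $\mathbb P(N\notin\mathcal K)\le2e^{-3L}$. For $k\in\mathcal K$,
$$\mathbb P(N=k)\ge\frac{e^{-n\,\mathrm{KL}(k/n\|q)}}{n+1}\ge\frac{e^{-(k-m)^2/(ns^2)}}{n+1}\ge e^{-19L}.$$
By Lemma 8 with $y=22L$, a uniform $k$-subset $S$ therefore satisfies (5) with $V=V(S)$, except with probability $\delta^2$.

Fix such an $S$. For $j\notin S$ let
$$d_j=T(S\cup\{j\})-T(S)=2\langle V(S),v_j\rangle+\|v_j\|^2.$$
By (5), and because $\sum_{j\notin S}v_j=-V(S)$,
$$\eta|d_j|\le1,\qquad\Big|\sum_{j\notin S}d_j\Big|\le2T(S)+\frac D{s^2}\le\frac{C(D+L)}{s^2},\qquad\eta^2\sum_{j\notin S}d_j^2\le\frac{C(L+\Delta_0)}{s^2}.$$
Adding a uniform $j\notin S$ to a uniform $k$-subset gives a uniform $(k+1)$-subset, and $n-k\ge n/4$. A second-order Taylor expansion and (10) give
$$|\Phi_{k+1}-\Phi_k|\le\omega\Phi_k+\delta^2\le\omega(\Phi_k+\delta),\qquad\omega:=C(\vartheta D+L)/m.$$
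Here $\delta\le\omega\le1/2$ for small $c_0$. Also $m\omega^2\le C\Delta_0$, since $D\le m/r$ and $r\le m$. It follows that
$$\Big|\log\frac{\Phi_k+\delta}{\Phi_m+\delta}\Big|\le2\omega|k-m|\qquad(k\in\mathcal K).$$
Now average over $N$. The upper bound follows from $\mathbb Ee^{2\omega|N-m|}\le2e^{4m\omega^2}$ and the bound on $\mathbb P(N\notin\mathcal K)$. The lower bound follows from $\mathbb P(|N-m|\le2\sqrt m)\ge3/4$ and $\omega\sqrt m\le1+m\omega^2$.

**Step 2: $\Phi_{\rm ind}\simeq\Phi_G$.** For $\tau\in[0,1]$, let $\xi_1,\dots,\xi_n$ be independent. Each is centred Bernoulli$(q)$ with probability $\tau$ and $\mathcal N(0,s^2)$ otherwise. Put $V=\sum_i\xi_iv_i$ and $\phi(\tau)=\mathbb Ef(\|V\|^2)$, so that $\phi(0)=\Phi_G$ and $\phi(1)=\Phi_{\rm ind}$.

Let $\mathcal E$ be the event that $V$ satisfies (5). Condition on which coordinates are Gaussian, and apply Lemma 8 to the two parts of the sum. This gives $\mathbb P(\mathcal E^c)\le2(n+2)e^{-22L}$.

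Write $V_i=V-\xi_iv_i$ and $F_i(y)=f(\|V_i+yv_i\|^2)$. Given $V_i$, let $\rho_i\in[-1,1]$ be the mean of $F_i$ under the centred Bernoulli law minus its mean under the Gaussian law. Then $\phi'(\tau)=\sum_i\mathbb E\rho_i$. Since $\rho_i$ is independent of $\xi_i$ and $\mathbb P(|\xi_i|\le1)\ge1/2$,
$$\mathbb E|\rho_i|\le2\,\mathbb E\big[|\rho_i|\,\mathbf 1\{|\xi_i|\le1\}\mathbf 1_{\mathcal E}\big]+2\,\mathbb P(\mathcal E^c). \tag{11}$$

Set $k_i=\eta\|v_i\|^2$ and $a_i=\eta|\langle v_i,V\rangle|+k_i$. On $\mathcal E\cap\{|\xi_i|\le1\}$ we have
$$\eta|\langle v_i,V_i\rangle|\le a_i\le C\sqrt{L/r}\le1,\qquad F_i(0)\le e^3f(\|V\|^2).$$
On this event the chain rule and (10) give
$$|F_i'''(0)|\le CF_i(0)(a_i^3+a_ik_i),\qquad|F_i''''(y)|\le CF_i(0)\,e^{2|y|+y^2}(1+y^4)(a_i^4+k_i^2).$$
The two laws have the same first two moments. Their third moments differ by $s^2(1-2q)$. Under both, $\mathbb E[y^4(1+y^4)e^{2|y|+y^2}]\le Cs^2$, because $s^2\le1/4$. Taylor's formula therefore yields
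$$|\rho_i|\le Cf(\|V\|^2)\,s^2\big[(1-2q)\,a_i(a_i^2+k_i)+a_i^4+k_i^2\big].$$

On $\mathcal E$, (5) gives
$$s^2\sum_ik_i^2\le C\Delta_0,\qquad s^2\sum_ia_i^2\le CL,\qquad s^2\sum_ia_i^4\le CL^2/r.$$
By Cauchy–Schwarz, $s^2\sum_ia_i(a_i^2+k_i)\le C\sqrt{L\Delta_0}$. Summing (11) over $i$ gives $|\phi'|\le C\Delta\,\phi+\delta$. Hence $|(\log(\phi+\delta))'|\le C\Delta+1$, and we integrate over $[0,1]$.

**Step 3: Removing the smoothing.** By Steps 1 and 2, there is $A=e^{C(1+\Delta)}$ such that $\Phi_U+\delta$ and $\Phi_G+\delta$ are within a factor $A$ of each other at every argument.

The function $\Phi_G$ is an average of translates of $p_G$, so it also satisfies the inequality of Lemma 9. For every integer $k\ge1$ we have, pointwise,
$$f_{t+k/\vartheta}\le\mathbf 1_{[t,\infty)}+2(eC_0)^{-k}f_t.$$
Therefore
$$p(t)+\delta\ge\Phi_U(t+k/\vartheta)+\delta-2(eC_0)^{-k}\Phi_U(t)\ge C_0^{-k}\big(A^{-1}-2e^{-k}A\big)\big(\Phi_G(t)+\delta\big).$$
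Take $k=\lceil\log(4A^2)\rceil$ and use $\Phi_G(t)\ge p_G(t)/2$. ∎

## Appendix E. Controlling the weights

### E.1 Proof of Lemma 6

**Step 1: A deterministic bound.** Let $h_i=\langle g,v_i\rangle$ and suppose $\|h\|_\infty\le1$. Let $\psi$ be the cumulant generating function of a centred Bernoulli$(q)$ variable. Let $\mathbb P_h$ be the law of independent Bernoulli$(q)$ inclusions, exponentially tilted by $h$. Then
$$M(g)=\exp\Big(\sum_i\psi(h_i)\Big)\frac{\mathbb P_h(|S|=m)}{\mathbb P_0(|S|=m)}.$$
Both $|\psi'''|$ and $|\psi''''|$ are at most $\psi''$. In particular $\psi''\in[s^2/e,es^2]$ on $[-1,1]$.

Under $\mathbb P_h$, the size $|S|$ has variance $\sigma_h^2\ge ns^2/e$. Its characteristic function at $x$ has modulus at most $e^{-\sigma_h^2(1-\cos x)}$. Fourier inversion gives $\mathbb P_h(|S|=m)\le C/\sqrt{ns^2}$, while Stirling's formula gives $\mathbb P_0(|S|=m)\ge c/\sqrt{ns^2}$.

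We expand $\psi$ to fourth order and use $s^2\sum_ih_i^2=g^\top\Sigma g$. This gives
$$\log R(g)\le C+\frac{1-2q}6\,s^2\sum_ih_i^3+C\,\mathsf N(h)^4,\qquad\mathsf N(x):=\Big(s^2\sum_ix_i^4\Big)^{1/4}. \tag{12}$$

**Step 2: The quartic term.** Write $h=a+\gamma$, where $a_i=\theta\langle V(S),v_i\rangle$, $\gamma_i=\sqrt\theta\langle z,v_i\rangle$, and $z$ is standard normal. By (5) and (7),
$$\|a\|_\infty\le C\sqrt{L/r},\qquad s\|a\|_2\le C\sqrt L,\qquad\mathsf N(a)^4\le CL^2/r.$$
Each $\gamma_i$ has variance at most $1/r$. So $\|h\|_\infty\le C\sqrt{L/r}\le1$, except with probability $\delta/3$.

We have $\|\gamma\|_\infty\le\|z\|/\sqrt r$ and $s\|\gamma\|_2\le\|z\|$. The seminorm $z\mapsto\mathsf N(\gamma)$ is therefore $r^{-1/4}$-Lipschitz. Moreover $\mathbb E\,\mathsf N(\gamma)^4\le3\theta^2D/r\le12\Delta_0$. By Gaussian concentration, the symmetric set $\mathcal Z=\{z:\mathsf N(\gamma)^4\le C\Delta_0\}$ has probability at least $1-\delta/3$. On this set, $\mathsf N(h)^4\le C\Delta_0$.

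**Step 3: The cubic term.** By Cauchy–Schwarz,
$$\Big|s^2\sum_i(x_i^3-y_i^3)\Big|\le\tfrac32\,s\|x-y\|_2\big(\mathsf N(x)^2+\mathsf N(y)^2\big). \tag{13}$$
Thus $z\mapsto s^2\sum_i\gamma_i^3$ is odd and $C\sqrt{\Delta_0}$-Lipschitz on $\mathcal Z$. Extend it to $\mathbb R^\ell$ with the same Lipschitz constant, and take the odd part of the extension. The result has mean zero and is unchanged on $\mathcal Z$.

By Gaussian concentration, $s^2\sum_i\gamma_i^3\le C\sqrt{L\Delta_0}$ on $\mathcal Z$, outside a further event of probability $\delta/3$. Applying (13) with $x=h$ and $y=\gamma$ gives the same bound for $s^2\sum_ih_i^3$. Substituting into (12) proves the lemma. ∎

### E.2 Proof of Theorem 2 (main result)

Let $t=T(S_0)$ and $\bar p=\max(p_0,\alpha)$. Let $\mathcal G$ be the set of triples $(j,g,S)$ for which $S$ is regular and $R(g)$ satisfies the bound of Lemma 6. By (4) and Lemma 6, $\nu_0(\mathcal G^c)\le2\delta$.

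The function $\Gamma$ is nondecreasing and $\delta\le\alpha$. Lemmas 4 and 5 therefore show that, on $\mathcal G\cap\{T\ge t\}$,
$$w\le A\bar p,\qquad A:=(J+1)e^{C(1+\Delta)}.$$
We split the sum defining $\hat p$ into three parts.

*Draws $b\ge1$ inside $\mathcal G$.* The variables $w\mathbf 1_{\mathcal G}\mathbf 1\{T\ge t\}$ are independent and take values in $[0,A\bar p]$. By (6), their mean lies in $[p_0-2\delta,p_0]$, so their variance is at most $A\bar p^2$. Once $B\ge CA\varepsilon^{-2}\log(4/\beta)$, Bernstein's inequality shows that their average is within $\varepsilon\bar p/4$ of its mean, except with probability $\beta/2$.

*Draws $b\ge1$ outside $\mathcal G$.* By (6), their contribution has expectation at most $2\delta$. By Markov's inequality it is at most $\varepsilon\alpha/4$, except with probability $8\delta/(\varepsilon\alpha)\le\beta/4$.

*The observed labelling.* Its term vanishes if $S_0$ is not regular. Otherwise, by Lemma 6, it contributes at most $A\bar p/(B+1)$, except with probability $\delta\le\beta/4$.

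Hence, with probability at least $1-\beta$,
$$|\hat p-p_0|\le3\delta+\frac{\varepsilon\bar p}4+\frac{\varepsilon\alpha}4+\frac{(A+1)\bar p}{B+1}\le\varepsilon\bar p.$$
Since $J+1\le C\log(1/\alpha)$ and $\log(4/\beta)\le3\log(1/\beta)$, the stated value of $B$ suffices. ∎

### E.3 Proof of Corollary 3

On the event $\hat\lambda\ge\lambda\|\kappa\|_\infty$, (1) gives $\Delta_0\le8(L^2/\lambda+1/\lambda^2)/m$. Either assumption on $m$ then implies $\Delta_0\le c_0L$ and $\Delta\le1$. If in addition $p_0\le(1-\varepsilon)\alpha$, Theorem 2 gives $\hat p\le p_0+\varepsilon\alpha\le\alpha$ with conditional probability at least $1-\beta$. ∎

## Appendix F. Proof of the hardness result (Theorem 7)

In this appendix constants may depend on $q$. Define a degree $d$ and a form $F$ by
$$d=4,\quad F(x)=\frac1{12}\sum_ix_i^4\quad\text{if }q=\tfrac12;\qquad\qquad d=3,\quad F(x)=-\frac{1-2q}{6s}\sum_ix_i^3\quad\text{if }q<\tfrac12.$$
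The exponent in the theorem is $a=1-2/d$. For a nonzero rational orthogonal projection $\Pi$ of $\mathbb R^N$ with $\Pi\mathbf 1=0$, let
$$\mu(\Pi)=\min\{F(x):\ \Pi x=x,\ \|x\|=1\}.$$

**Step 1: A hard optimization problem.** We show that, for some constant $C_1$ and $\gamma=N^{-C_1}$, it is NP-hard to distinguish $\mu(\Pi)\le\mu_0$ from $\mu(\Pi)\ge\mu_0+\gamma$. The input is $\Pi$ and a rational $\mu_0$ with $|\mu_0|\le C$.

*The case $d=4$.* We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer, 1978). Given an instance on $h$ variables, let $N=2(h+1)$. Let $\Pi$ be the projection onto
$$\{(y,-y):\ y=(y_0,\dots,y_h),\quad y_0+y_i+y_j+y_k=0\text{ for every clause }\{i,j,k\}\}.$$
This space is nonzero, since $y=(-3,1,\dots,1)$ satisfies the equations. It contains a vector of signs exactly when the instance is satisfiable. For a unit vector $x$,
$$\sum_ix_i^4=\frac1N+\frac1{N^2}\sum_i(Nx_i^2-1)^2.$$
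The minimum over unit vectors of the space is thus $1/N$ in the satisfiable case.

Suppose a unit vector of the space has $\big|\sqrt N|x_i|-1\big|<1/2$ for all $i$. In each clause equation, the four signs then sum to an even integer of absolute value less than $2$, hence to zero. So in the unsatisfiable case the minimum is at least $1/N+1/(4N^2)$.

*The case $d=3$.* Take a graph with $h$ vertices, edge set $E\neq\emptyset$ and clique number $\omega$. Motzkin and Straus (1965) proved that the maximum of $\sum_{ij\in E}y_i^2y_j^2$ on the unit sphere is $(1-1/\omega)/2$. Following Nesterov (2003), add one coordinate $y_{ij}$ for each edge. Cauchy–Schwarz in the edge coordinates, followed by optimization of the split of the norm, gives
$$\max_{\|y\|=1}\sum_{ij\in E}y_iy_jy_{ij}=\sqrt{2(1-1/\omega)/27}.$$

Form a matrix $A$ with four rows for each edge. These rows are supported on the coordinates $(i,j,ij)$, where they equal
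$$(1,1,1),\qquad(1,-1,-1),\qquad(-1,1,-1),\qquad(-1,-1,1).$$
Then $A^\top A$ is diagonal, and its entries are multiples of $4$ not exceeding $4h$. Append pairs of opposite coordinate vectors as further rows until $A^\top A=4hI$. The number $N$ of rows is at least $h$ and polynomial in $h$, and
$$A^\top\mathbf 1=0,\qquad\sum_i(Ay)_i^3=24\sum_{ij\in E}y_iy_jy_{ij}.$$
For $\Pi=AA^\top/(4h)$ we obtain $\mu(\Pi)=-c_qh^{-3/2}\sqrt{1-1/\omega}$, with an explicit $c_q>0$. Consecutive clique numbers give values at least $ch^{-7/2}$ apart, so the clique problem reduces to ours.

**Step 2: The dataset.** Let $k$ be an integer such that $qk$ is an integer. Repeat each column of $\Pi$ exactly $k$ times, so that $n=Nk$. These points lie in the unit ball and sum to zero. With $\sigma=s\sqrt k$, the normalized vectors are the columns of $\Pi/\sigma$, and $\Sigma=\Pi$. Hence
$$D\le N,\qquad r\ge s^2k.$$

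Describe an $m$-subset by its counts $c_1,\dots,c_N$ in the blocks, and put $x_i=(c_i-qk)/\sigma$. Then $T=\|\Pi x\|^2$. Let $\mathcal R(x)=k\sum_i\mathrm{KL}(c_i/k\,\|\,q)$.

The counts have probability $\prod_i\binom k{c_i}\big/\binom nm$. By the entropy bounds on binomial coefficients, this lies between $(k+1)^{-N}e^{-\mathcal R(x)}$ and $(n+1)e^{-\mathcal R(x)}$. There are at most $(k+1)^N$ count vectors. Therefore
$$|\log p(t)+\mathcal R_t|\le CN\log n,\qquad\mathcal R_t:=\min\{\mathcal R(x):\ \|\Pi x\|^2\ge t\}, \tag{14}$$
where the minimum is over feasible counts. Pinsker's inequality and Taylor's formula give, for all feasible $x$,
$$\mathcal R(x)\ge2s^2\|x\|^2,\qquad\mathcal R(x)=\tfrac12\|x\|^2+k^{1-d/2}F(x)+O\big(k^{(1-d)/2}\|x\|^{d+1}\big). \tag{15}$$
We also use $\|\nabla F(x)\|\le C\|x\|^{d-1}$.

**Step 3: The tail determines $\mu=\mu(\Pi)$.** Put $\zeta=\sqrt{t/k}$ and $b_t=k\zeta^d=t\zeta^{d-2}$. We claim that, if $\zeta\le c$ and $b_t\ge N$, then
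$$\big|\log p(t)+t/2+\mu b_t\big|\le C\big(\sqrt\zeta\,b_t+N\log n\big). \tag{16}$$

For the upper bound on $\mathcal R_t$, let $x^*$ attain $\mu$ and set $\iota=\sqrt N/\sigma\le\sqrt t$. The vector $\sigma(\sqrt t+\iota)x^*$ has zero sum. Round it to an integer vector with zero sum, moving each coordinate by at most $1$. For small $\zeta$ this gives feasible counts with
$$\|\Pi x\|\ge\sqrt t,\qquad\|x-\sqrt t\,x^*\|\le2\iota.$$
Since $\iota\sqrt t\le C\sqrt N$, (15) yields
$$\mathcal R_t\le t/2+\mu b_t+C(\zeta b_t+\sqrt N).$$

For the lower bound, let $x$ attain $\mathcal R_t$. The upper bound and the first part of (15) give $\|x\|^2\le Ct$. The second part then gives $\|x\|^2\le t+Cb_t$. With $x^\circ=\sqrt t\,\Pi x/\|\Pi x\|$,
$$\|x-x^\circ\|^2=\|x\|^2-2\sqrt t\,\|\Pi x\|+t\le\|x\|^2-t\le Cb_t.$$
Hence $k^{1-d/2}F(x)\ge b_t\big(\mu-C\sqrt{b_t/t}\big)$. Since $b_t/t\le\zeta$ and $\|x\|^2\ge t$,
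$$\mathcal R_t\ge t/2+\mu b_t-C\sqrt\zeta\,b_t.$$
Together with (14), this proves (16).

**Step 4: The labelling and the level.** Let $t_*$ be the least integer with $b_{t_*}\ge C_2N\log n/\gamma$, for a large constant $C_2$. If $k\ge N^{C_3}$ with $C_3$ large enough, then every $t\in[t_*,4t_*]$ has $\zeta\le c\gamma^2/N$. The right side of (16) is then at most $\gamma b_t/4$.

Let $e_1,\dots,e_N$ be the coordinate vectors. Since $\sum_{i,j}\|\Pi(e_i-e_j)\|^2=2N\operatorname{tr}\Pi$, some pair satisfies $\|\Pi(e_i-e_j)\|^2\ge2/N$. Start from counts all equal to $qk$ and move $l$ selected points from block $j$ to block $i$. This gives $T=l^2\|\Pi(e_i-e_j)\|^2/\sigma^2$.

Take the least $l$ for which $T\ge t_*$. Then $T\le4t_*$, and $l\le Ck\zeta\sqrt N\le qk$, so the counts are feasible. Let $S_0$ be this labelling and let $t=T(S_0)$.

Choose $\alpha$ to be a power of $1/2$ with
$$\big|\log(1/\alpha)-t/2-(\mu_0+\gamma/2)b_t\big|\le1.$$
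We have $\gamma b_t/4\ge1+\log n$. By (16),
$$\mu\le\mu_0\ \Longrightarrow\ p_0\ge n\alpha,\qquad\qquad\mu\ge\mu_0+\gamma\ \Longrightarrow\ p_0\le\alpha/n.$$
Moreover,
$$\log(1/\alpha)\le t=k^{1-2/d}b_t^{2/d}\le r^a(N\log n)^C.$$
The whole construction takes time polynomial in $n$.

**Step 5: The block size.** For part 1, take $k$ of order $N^{C/\eta}$, with $C$ large. The reduction is then polynomial, and the three restrictions hold for all large $N$.

For part 2, start from a 3-SAT formula on $h$ variables. It has $O(h^3)$ distinct clauses, so Step 1 produces an instance with $N\le h^C$. Take $k$ of order $2^{\sqrt h}$, which exceeds $N^{C_3}$ for large $h$. Then $N\le\log^Cn$, so the three restrictions hold for a suitable constant. An algorithm running in time polynomial in $n$ would decide the formula in time $2^{O(\sqrt h)}$. ∎
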